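\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sspan}{span}

\title{Optimal Error and Size of Coresets\\ for $k$-Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Jegelka and Sra approximate a $k$-determinantal point process ($k$-DPP) by partitioning its ground set, sampling $k$ parts from a small DPP on core points, and drawing one item from each. They bound the total variation error by $\delta+k\varepsilon$ plus a normalization term, where $\delta$ is the probability that a true sample meets some part twice and $\varepsilon$ is a worst-case distortion. We show that random cores achieve $\delta+\sqrt{k/8}\,\varepsilon$, and that an average distortion can replace $\varepsilon$. This rate is optimal, and it fails for arbitrary cores. We then remove all assumptions of cluster structure: every $k$-DPP has a weighted coreset with error at most $\eta$ and size $\exp(O(k\log k+k/\eta^2))$, whatever the number of items and the rank of the kernel. A lower bound for all two-stage samplers matches both terms of the exponent.
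\end{abstract}

\section{Introduction}
A $k$-DPP \cite{KT} selects $k$ of $N$ items with probability proportional to a principal minor of a kernel matrix, and so favors diverse sets. When $N$ is large, one would like to replace it by a model on far fewer items.

Li, Jegelka and Sra \cite{LJS} do this with a coreset. They split the items into $M$ parts and represent each part by one core point. To sample, they draw $k$ cores from an $M\times M$ kernel and replace each by a random member of its part. Their main result \cite[Theorem 3]{LJS} bounds the distance between the $k$-DPP $P$ and the resulting law $P_\cc$:
\begin{equation}\label{eq:old}
\tv{P-P_\cc}\le |1-Z_\cc/Z|+\delta+(1-\delta)k\varepsilon .
\end{equation}
Here $Z,Z_\cc$ are the two normalizing constants, and $\delta$ is the probability that a sample from $P$ meets some part twice. The number $1+\varepsilon$ is the largest factor by which a swap within a part can change a minor.

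This bound is informative only when $\varepsilon<1/k$. Since $\varepsilon$ is a maximum over exponentially many ratios, a single nearly degenerate set can make it large. The bound therefore does not say whether a general kernel has an accurate coreset of size independent of $N$. We determine both the right error bound and the right size.

\begin{itemize}
\item[--] \emph{Error.} If each core is drawn at random from its part, then
\[
\E\tv{P-P_\cc}\le\delta+(1-\delta)\sqrt{2k}\,\sigma\le\delta+(1-\delta)\sqrt{k/8}\,\varepsilon ,
\]
where $\sigma$ is an average distortion (Theorem~\ref{thm:main}). On every instance, random cores are within a factor $3$ of the best cores. Both terms of the bound are necessary. For arbitrary cores the normalization term can still be dropped, but the order $k\varepsilon$ is attained even when $Z_\cc=Z$ (Proposition~\ref{prop:sharp}).
\item[--] \emph{Size.} Let $M^*(k,\eta)$ be the least $M$ such that every $k$-DPP is within distance $\eta$ of some two-stage sampler with at most $M$ parts. For all $k\ge2$ and $0<\eta\le10^{-5}$,
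\begin{equation}\label{eq:size}
\log M^*(k,\eta)=\Theta\big(k\log k+k/\eta^2\big).
\end{equation}
A weighted version of the sampler of \cite{LJS} attains the upper bound, and the unweighted version needs at most an extra factor $\log N$ in $M$ (Theorem~\ref{thm:upper}). The lower bound allows arbitrary distributions in both stages (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Overview of the approach.}
We compare square roots of probabilities, which are volumes. With random cores, the squared errors of the $k$ replacements add, rather than the errors themselves. This reduces the choice of a partition to a least-squares clustering problem, in which an item is described by its distances to the spans of random $(k-1)$-sets. We bound the optimum of that problem by quantizing Gaussian sketches at several scales. For the lower bounds, we show that some of the sampled points induce too many different conditional laws on the others to be summarized by their parts.

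\paragraph{Related work.}
To our knowledge, \eqref{eq:old} was the best error bound for this approximation, and no size bound independent of $N$ was known for general kernels. Later work on DPP sampling uses Markov chains \cite{AOR} or intermediate samples \cite{DCV,CDV,ALV}. Some of these samplers are exact \cite{DCV,CDV}, and Anari, Liu and Vuong \cite{ALV} draw an approximate sample in $\widetilde O(k^\omega)$ time after $\widetilde O(Nk^{\omega-1})$ preprocessing. These methods consult the kernel on fresh items for each sample. We do not improve their running times. Indeed, \eqref{eq:size} shows that no fixed coreset of size $\mathrm{poly}(k)$ can match their accuracy on all kernels. Coresets for determinant maximization \cite{IMOR} and coresets sampled from DPPs \cite{TBA} address other objectives.

Several ideas in our proofs are borrowed. The use of a random member of a cluster as its center appears in the analysis of $k$-means++ \cite{AV}. Our quantizer combines Gaussian sketches of distances to subspaces \cite{MZ}, separate treatment of a low-dimensional component \cite{SW}, coarsely rounded sketches \cite{KOR,AK}, dithering \cite{Sch}, and the allocation of samples across scales used in multilevel Monte Carlo \cite{Giles}. Lin, Mirrokni and Woodruff \cite{LMW} use Gaussian sketches for a related entropy bound, in which subspaces rather than points are covered. Our first lower bound is modeled on the gap Hamming problem \cite{IW}. The second is closest to the work of Rademacher and Vempala \cite{RV}, who bound the measure of product sets on which a determinant varies little and deduce an $\Omega(k^2)$ query bound. We need order $k^2\log k$ bits in total, for error measured in total variation.

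\section{Setup and notation}
Let $L$ be a real positive semidefinite kernel on a set $\cy$ of $N$ items, with features $\phi$ such that $L_{xy}=\langle\phi(x),\phi(y)\rangle$. Put $e_j(L)=\sum_{|Y|=j}\det L_Y$ and $Z=e_k(L)$. The $k$-DPP is $P(Y)=\det(L_Y)/Z$ for $|Y|=k$. We take $k\ge2$ and assume, as in \cite{LJS}, that every $k$-set has positive probability. The marginals $p_y=P(y\in Y)$ sum to $k$. We write $S+y$ for $S\cup\{y\}$ and $\tv{\cdot}=\frac12\|\cdot\|_1$. All implied constants are absolute.

Fix a partition $\Pi=\{\cy_1,\dots,\cy_M\}$ with $M\ge k$. Following \cite{LJS}, a set is \emph{singular} if it meets each part at most once. Its \emph{type} is the set of indices of the parts it meets. A \emph{two-stage law} draws a $k$-set $T\subseteq[M]$ from an arbitrary distribution, and then independently draws one item from a fixed distribution $q_i$ on $\cy_i$ for each $i\in T$.

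We use the following facts.
\begin{itemize}
\item[(F1)] $P(x,y\in Y)\le p_xp_y$ for $x\ne y$ \cite{BBL}; see also \cite{AOR}.
\item[(F2)] For independent $X_1,\dots,X_k$, we have $\Var g(X)\le\sum_i\E\Var_{X_i}g(X)$ \cite{ES}.
\item[(F3)] For laws on finite sets, $\tv{\bigotimes_iP_i-\bigotimes_iQ_i}\ge\frac16\min\{1,(\sum_i\tv{P_i-Q_i}^2)^{1/2}\}$ \cite[Theorem 1]{Kon}.
\item[(F4)] The Chernoff bound $(xe^{1-x})^{n/2}$ holds for $\pr(\chi^2_n\le xn)$ when $x\le1$, and for $\pr(\chi^2_n\ge xn)$ when $x\ge1$.
\end{itemize}

\section{Weighted coreset sampling}
Give the items weights $w_y>0$. Set $W_i=\sum_{y\in\cy_i}w_y$ and $q_i(y)=w_y/W_i$ for $y\in\cy_i$. A \emph{coreset} $\cc$ consists of one core $c_i$ from each part $\cy_i$. It is \emph{random} if the cores $c_i\sim q_i$ are drawn independently. This draw is made once, and the same cores serve for all samples.

\medskip
\noindent\textbf{Algorithm 1.} Form the $M\times M$ kernel $\widetilde L_{ij}=\sqrt{W_iW_j/(w_{c_i}w_{c_j})}\,L_{c_ic_j}$. For each sample:
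\begin{enumerate}
\item draw $T\subseteq[M]$ from the $k$-DPP with kernel $\widetilde L$;
\item independently draw $y_i\sim q_i$ for $i\in T$, and return $\{y_i:i\in T\}$.
\end{enumerate}

With unit weights this is exactly the sampler of \cite{LJS}. Let $P_\cc$ be its law and $Z_\cc=e_k(\widetilde L)$. Write
\[
w(Y)=\prod_{y\in Y}w_y,\qquad W_T=\prod_{i\in T}W_i,\qquad f(Y)=\frac{\det L_Y}{w(Y)},\qquad \cc_T=\{c_i:i\in T\}.
\]
The next lemma is the weighted form of \cite[Lemma 1]{LJS}.

\begin{lemma}\label{lem:law}
If $Y$ is a singular $k$-set of type $T$, then $P_\cc(Y)=w(Y)f(\cc_T)/Z_\cc$. All other sets have probability zero.
\end{lemma}
\begin{proof}
The first stage picks $T$ with probability $\det(\widetilde L_T)/Z_\cc=W_Tf(\cc_T)/Z_\cc$. The second then picks $Y$ with probability $w(Y)/W_T$.
\end{proof}

\section{Average distortion and approximation error}
Let $\delta=P(Y\text{ is not singular})$, and let $\mathcal S_i$ be the family of singular $(k-1)$-sets that avoid $\cy_i$. The distortion of \cite{LJS} is given by
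\[
1+\varepsilon=\max_i\ \max_{S\in\mathcal S_i}\ \max_{x,y\in\cy_i}\frac{\det L_{S+x}}{\det L_{S+y}} .
\]
We put $h_y(S)=\sqrt{\det(L_{S+y})/w_y}$ and define the \emph{average distortion} $\sigma\ge0$ by
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\sum_i\sum_{S\in\mathcal S_i}W_i\Var_{y\sim q_i}h_y(S)}{\sum_i\sum_{S\in\mathcal S_i}W_i\,\E_{y\sim q_i}h_y(S)^2}.
\end{equation}
The denominator counts the minor of each singular $k$-set $k$ times, so it equals $k(1-\delta)Z$.

We will twice use an elementary observation. If positive numbers $x_j$ satisfy $\max x_j\le e^t\min x_j$, then $\lambda=2/(\max x_j+\min x_j)$ gives
\begin{equation}\label{eq:scale}
|1-\lambda x_j|\le\tanh(t/2)\le t/2\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:sigma}
With unit weights, $\sigma\le\varepsilon/4$.
\end{lemma}
\begin{proof}
Fix $i$ and $S\in\mathcal S_i$. The numbers $1/h_y(S)$, $y\in\cy_i$, have ratios at most $e^{\varepsilon/2}$. By \eqref{eq:scale}, some $\lambda$ satisfies $|h_y(S)-\lambda|\le\frac\varepsilon4h_y(S)$ for all $y\in\cy_i$. Hence $\Var h_y(S)\le\frac{\varepsilon^2}{16}\E h_y(S)^2$.
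\end{proof}

\begin{lemma}\label{lem:angle}
Let $a,b$ be nonzero real vectors, and let $P_a,P_b$ be the laws proportional to their squared entries. Then $\tv{P_a-P_b}\le\|a-\lambda b\|/\|a\|$ for every $\lambda\in\R$.
\end{lemma}
\begin{proof}
We may assume $\|a\|=\|b\|=1$. By Cauchy--Schwarz,
\[
\tv{P_a-P_b}\le\tfrac12\|a-b\|\,\|a+b\|=\sqrt{1-\langle a,b\rangle^2}=\min_\lambda\|a-\lambda b\|.\qedhere
\]
\end{proof}

We can now improve \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Fix any kernel, partition and weights.
\begin{itemize}
\item[(i)] A random coreset satisfies
\[
\delta\le\E\tv{P-P_\cc}\le\delta+(1-\delta)\sqrt{2k}\,\sigma .
\]
With unit weights the right side is at most $\delta+(1-\delta)\sqrt{k/8}\,\varepsilon$.
\item[(ii)] A random coreset satisfies $\E\tv{P-P_\cc}\le3\tv{P-Q}$ for every two-stage law $Q$ with the same $\Pi$ and $q_i$. This includes the law given by the best coreset.
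\item[(iii)] With unit weights, every coreset satisfies $\tv{P-P_\cc}\le\delta+(1-\delta)k\varepsilon/2$.
\end{itemize}
\end{theorem}
\begin{proof}
For a singular $k$-set $Y$ of type $T$, put $a_Y=\sqrt{w(Y)f(Y)}$ and $b_Y=\sqrt{w(Y)f(\cc_T)}$. Then $\|a\|^2=(1-\delta)Z$, the law $P_a$ is $P$ conditioned on singularity, and $P_b=P_\cc$ by Lemma~\ref{lem:law}. Since $P_\cc$ is supported on singular sets and the norm is convex,
\begin{equation}\label{eq:split}
\delta\le\tv{P-P_\cc}\le\delta+(1-\delta)\tv{P_a-P_b}.
\end{equation}

(i) Let $q_T$ be the law $w(Y)/W_T$ on singular sets of type $T$. It is a product law, and $\cc_T\sim q_T$. By (F2) and the identity $\sqrt{w(S)f(S+y)}=h_y(S)$,
\[
\E\sum_{Y\text{ of type }T}(a_Y-b_Y)^2=2W_T\Var_{q_T}\sqrt f\le2\sum_{i\in T}\ \sum_{S\text{ of type }T\setminus\{i\}}W_i\Var_{y\sim q_i}h_y(S).
\]
When we sum over $T$, each pair $(i,S)$ with $S\in\mathcal S_i$ occurs once. Thus $\E\|a-b\|^2\le2k\sigma^2\|a\|^2$. Lemma~\ref{lem:angle}, Jensen's inequality and \eqref{eq:split} give the first claim, and Lemma~\ref{lem:sigma} gives the second.

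(ii) On singular sets, $Q(Y)=w(Y)G(T)$ for some function $G$ of the type. Let $v_Y=b_Y^2/Z$. Since $\cc_T\sim q_T$,
\[
\E\|v-Q\|_1=\sum_TW_T\,\E\Big|\frac{f(\cc_T)}Z-G(T)\Big|=\sum_{Y\text{ singular}}|P(Y)-Q(Y)|\le2\tv{P-Q}.
\]
Moreover $P_\cc=v/\|v\|_1$, so $\|P_\cc-v\|_1=|1-\|v\|_1|\le\|v-Q\|_1$. Hence $\tv{P_\cc-Q}\le\|v-Q\|_1$, and the triangle inequality finishes the proof.

(iii) Replacing the items of $Y$ by their cores one at a time shows that $e^{-k\varepsilon/2}\le b_Y/a_Y\le e^{k\varepsilon/2}$. By \eqref{eq:scale}, some $\lambda$ satisfies $\|a-\lambda b\|\le\frac{k\varepsilon}2\|a\|$. Apply Lemma~\ref{lem:angle} and \eqref{eq:split}.
\end{proof}

\subsection{Sharpness of the bound}
By \eqref{eq:split}, the term $\delta$ is unavoidable. The other terms in (i) and (iii) also have the right order. The second example below shows in addition that choosing cores so that $Z_\cc$ is close to $Z$, as proposed in \cite{LJS}, does not secure the rate of random cores.

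\begin{proposition}\label{prop:sharp}
Take unit weights. There are instances with $\varepsilon\le t$ and $\delta$ arbitrarily small such that:
\begin{itemize}
\item[(a)] for any given $0<t\le1$, every coreset has error at least $\frac1{40}\min\{1,\sqrt k\,t\}$;
\item[(b)] for any given $0<t\le1/k$, some coreset with $Z_\cc=Z$ has error at least $kt/15$.
\end{itemize}
\end{proposition}
\begin{proof}
All vectors denoted $\mathbf e$ below are orthonormal.

(a) Take $k$ parts $\{x_i,y_i\}$, with $\phi(x_i)=\mathbf e_i+\tau\mathbf e_{x_i}$ and $\phi(y_i)=\sqrt{1+t}\,(\mathbf e_i+\tau\mathbf e_{y_i})$. Then $\varepsilon=t$, and $P_\cc$ is a product of fair coins. As $\tau\to0$, we have $\delta\to0$, and $P$ tends to a product of coins with success probability $\frac{1+t}{2+t}\ge\frac12+\frac t6$. By (F3), the limiting error is at least $\frac1{36}\min\{1,\sqrt k\,t\}$.

(b) Take a singleton part $\{o\}$ with $\phi(o)=(m/\sqrt k)\mathbf e_o$, and $m$ further parts of size $m$. In these, a core $c$ has feature $\sqrt\alpha(\mathbf e_c+\sqrt t\,\mathbf e_o)$, where $\frac1{1+t}\le\alpha\le1$. Every other item $y$ has feature $\mathbf e_y$. A set with $j$ cores other than $o$ has minor $\alpha^j(1+jt)$ if it omits $o$, and $\alpha^jm^2/k$ if it contains $o$. Hence $\varepsilon\le t$. As $m\to\infty$, uniformly in $\alpha$, we have $\delta\to0$ and
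\[
P(o\in Y)\to\frac12,\qquad P_\cc(o\in Y)\to\frac1{1+\alpha(1+kt)},\qquad\frac{Z_\cc}Z\to\frac{\alpha^{k-1}+\alpha^k(1+kt)}2 .
\]
The last limit is above $1$ at $\alpha=1$ and below $1$ at $\alpha=\frac1{1+t}$. So for large $m$, some $\alpha$ gives $Z_\cc=Z$. Finally $\alpha(1+kt)\ge1+kt/3$, so the first two limits differ by at least $kt/14$.
\end{proof}

\subsection{A clustering condition for small error}
Unlike $\varepsilon$, the quantity $\sigma$ is controlled by a least-squares objective. Let $\nu$ be the $(k-1)$-DPP with kernel $L$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Define
\[
u_y=\sqrt{\frac{e_{k-1}(L)}{Zp_y}}\;\phi(y),\qquad g_y(S)=\dist(u_y,\sspan\phi(S)).
\]
Then $g_y(S)=0$ for $y\in S$, and the base-times-height formula gives
\begin{equation}\label{eq:g}
\det L_{S+y}=Zp_y\,\nu(S)\,g_y(S)^2\qquad(y\notin S).
\end{equation}
Summing over $S$ shows that $\|g_y\|_\nu=1$.

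\begin{lemma}\label{lem:cluster}
For any centers $\hat g_1,\dots,\hat g_M\in L^2(\nu)$, a random coreset satisfies
\[
\E\tv{P-P_\cc}\le\delta+\sqrt{2\,\mathrm{cost}},\qquad\text{where}\quad\mathrm{cost}=\sum_i\sum_{y\in\cy_i}\|\sqrt{p_y}\,g_y-\sqrt{w_y}\,\hat g_i\|_\nu^2 .
\]
\end{lemma}
\begin{proof}
Bound each variance in \eqref{eq:sigma} by the mean square deviation from $\sqrt{Z\nu(S)}\,\hat g_i(S)$. By \eqref{eq:g}, the numerator is then at most $Z\cdot\mathrm{cost}$. So $k(1-\delta)\sigma^2\le\mathrm{cost}$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\section{A construction for every kernel}
By Lemma~\ref{lem:cluster}, it remains to cluster the unit vectors $g_y$ to accuracy about $\eta/\sqrt k$. Their dimension grows with $N$, but the number of clusters need not.

\subsection{Quantizing distances to subspaces}
\begin{lemma}\label{lem:quant}
Let $F$ be a random $(k-1)$-dimensional subspace of a Euclidean space and $u$ an independent random vector, each with finitely many values. Suppose that $\E_F\dist(u,F)^2\le1$ for every value of $u$. For $0<\theta\le1/4$, there are a labeling $u\mapsto\ell(u)$ with at most $\exp(O(k\log(1/\theta)+\theta^{-2}))$ labels, and functions $\hat g_\ell$, such that
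\[
\E\big(\dist(u,F)-\hat g_{\ell(u)}(F)\big)^2=O(\theta^2).
\]
\end{lemma}
\begin{proof}
We give a randomized scheme that always has the stated number of labels, and whose expected squared error is $O(\theta^2)$ for each fixed $u$. Averaging over $u$ and fixing the randomness then proves the lemma.

\emph{Step 1: a low-dimensional component.} Let $A$ be the expected orthogonal projection onto $F^\perp$, so that $\|x\|_A^2:=x^\top Ax=\E\dist(x,F)^2$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalue below $1/2$. Since $I-A\succeq0$ has trace $k-1$, we have $\dim V\le2k$. Write $u=a+b$ with $a\in V$ and $b\perp V$. Then $\|a\|_A^2+\|b\|_A^2\le1$, and so $\|b\|^2\le2$.

Round $a$ to a point $\hat a$ in a fixed $\theta$-net of the unit ball of the seminorm $\|\cdot\|_A$ on $V$. Such a net needs at most $(3/\theta)^{2k}$ points. The distance $h=\dist(\hat a+b,F)$ satisfies
\begin{equation}\label{eq:head}
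\E_F(h-\dist(u,F))^2\le\theta^2,\qquad\E_Fh^2\le4 .
\end{equation}

\emph{Step 2: sketches.} Put $s_j=2^{-2^j}$ for $j\ge0$ and $s_{-1}=\infty$. Let $J\ge1$ be the first index with $s_J\le\theta$. Then $\sqrt{s_j}>\theta$ for all $0\le j\le J$. For these $j$, set
\[
m_j=\lceil\sqrt{s_j}/\theta^2\rceil\ge1/\theta,\qquad d_j=m_j+k-1,\qquad\Delta_j=\sqrt{12}\,s_j .
\]
Draw independent standard Gaussian matrices $R_j$ with $d_j$ rows, and independent uniform shifts $U_j\in[0,\Delta_j)^{d_j}$. These are shared by all $u$. Let $z_j$ be the point of $\Delta_j\mathbb Z^{d_j}$ nearest to $R_jb+U_j$. If $\|R_jb\|^2\le8d_j$ for all $j$, the label of $u$ is $(\hat a,z_0,\dots,z_J)$. Otherwise $u$ receives a special label, for which $\hat g=0$. By (F4), this happens with probability at most $(J+1)e^{-0.8/\theta}=O(\theta^2)$. It therefore adds $O(\theta^2)$ to the expected squared error.

In an ordinary label, $z_j/\Delta_j$ is an integer vector of norm $O(\sqrt{d_j}/s_j)$. By comparing volumes, there are at most $(O(1)/s_j)^{d_j}=\exp(O(2^jd_j))$ such vectors. Since $2^J\le2\log_2(1/\theta)$,
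\[
\sum_{j=0}^J2^jd_j\le2^{J+1}k+\theta^{-2}\sum_{j\ge0}2^j\sqrt{s_j}=O\big(k\log(1/\theta)+\theta^{-2}\big).
\]
This gives the stated number of labels.

\emph{Step 3: one scale.} From $(\hat a,z_j)$ and $F$ we can compute
\[
T_j=\dist(R_j\hat a+z_j-U_j,\;R_jF)^2/m_j .
\]
We analyze $T_j$ for fixed $u$ and $F$, without conditioning on the kind of label. The rounding error $\xi=z_j-U_j-R_jb$ is uniform on $[-\Delta_j/2,\Delta_j/2]^{d_j}$ and independent of $R_j$. The matrix $R_j$ maps the component of $\hat a+b$ orthogonal to $F$ to $h\gamma$, where $\gamma$ is a standard Gaussian vector independent of $R_jF$.

Thus $m_jT_j=\zeta^\top B\zeta$, where $\zeta=h\gamma+\xi$ and $B$ is the projection onto $(R_jF)^\perp$. This projection is independent of $\zeta$ and almost surely has rank $m_j$. The entries of $\zeta$ are i.i.d.\ and symmetric, with variance $\tau_j=h^2+s_j^2$ and fourth moment at most $3\tau_j^2$. Given $B$, the quadratic form has mean $m_j\tau_j$ and variance $2m_j\tau_j^2+(\E\zeta_1^4-3\tau_j^2)\sum_iB_{ii}^2$. Therefore
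\begin{equation}\label{eq:onescale}
\E(T_j/\tau_j-1)^2\le2/m_j .
\end{equation}

\emph{Step 4: combining the scales.} For $v\ge0$, let $\psi_j(v)$ be the length of the interval
\[
\Big[0,\sqrt{(v^2-s_j^2)_+}\Big]\cap[s_j,s_{j-1}).
\]
Then $\sum_j\psi_j(\sqrt{\tau_j})=(h-s_J)_+$, which is within $\theta$ of $h$. Our estimate for an ordinary label is $\hat g(F)=\sum_j\psi_j(\sqrt{T_j})$.

The function $\psi_j$ vanishes on $[0,\sqrt2s_j]$, is $\sqrt2$-Lipschitz, and is constant beyond $v_*=\sqrt2s_{j-1}$. It follows that
\[
|\psi_j(v')-\psi_j(v)|\le\sqrt2\min\{v,v_*\}\,|v'/v-1|\le\sqrt2\min\{v,v_*\}\,|v'^2/v^2-1|.
\]
For $v\le v_*$ the first inequality is the Lipschitz bound. For $v>v_*$ it follows from $(v_*-v')_+\le v_*(1-v'/v)_+$.

Apply this with $v=\sqrt{\tau_j}$ and $v'=\sqrt{T_j}$, and use \eqref{eq:head} and \eqref{eq:onescale}. Averaged over $F$ and the sketches, the squared error at scale $0$ is at most $17/m_0=O(\theta^2)$. At scale $j\ge1$ it is at most $8s_{j-1}^2/m_j\le8\theta^2\sqrt{s_j}$. Since $\sum_js_j^{1/4}<\infty$, Minkowski's inequality and \eqref{eq:head} give a total root mean square error of $O(\theta)$.
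\end{proof}

\subsection{Constructing $\Pi$ and $\cc$}
\begin{theorem}\label{thm:upper}
For every kernel and every $0<\eta<1$, there is a partition with
\[
M\le\exp\big(O(k\log k+k/\eta^2)\big)
\]
parts such that a random coreset with weights $w_y=p_y$ satisfies $\E\tv{P-P_\cc}\le\eta$. In particular, some coreset has error at most $\eta$. The same holds with unit weights if the bound on $M$ is multiplied by $\log N$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:quant} with $F=\sspan\phi(S)$ for $S\sim\nu$, and with $u=u_y$ with probability $p_y/k$. Group the items by label. For $w=p$, the centers $\hat g_\ell$ have cost $O(k\theta^2)$. We take $\theta$ to be a small constant times $\eta/\sqrt k$, so that the cost is at most $\eta^2/8$. Since $\log(1/\eta)\le\eta^{-2}$, the number of groups is as stated.

Next we refine the groups to make $\delta$ small. Each item keeps its center, so the cost is unchanged. Call $\sum_{y\in A}p_y$ the mass of a set $A$. Make each item of mass above $\eta/(2k)$ a singleton. In each group, pack the other items into parts, closing a part as soon as its mass exceeds $\eta/(2k)$. The total mass is $k$, so this adds at most $2k^2/\eta$ parts. Every part with more than one item has mass at most $\eta/k$, so (F1) gives
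\[
\delta\le\sum_i\ \sum_{\{x,y\}\subseteq\cy_i,\ x\ne y}p_xp_y\le\frac12\cdot\frac\eta k\cdot k=\frac\eta2 .
\]
In particular $\delta<1$, which forces $M\ge k$. Lemma~\ref{lem:cluster} now bounds the expected error by $\eta$.

For unit weights, let $\rho_y$ be $\sqrt{p_y}$ rounded down to a power of $1-\theta$ if $p_y\ge\theta^2/N$, and let $\rho_y=0$ otherwise. There are $O(\theta^{-1}\log(N/\theta))$ possible values. Group the items by the pair $(\rho_y,\ell(u_y))$ and use the centers $\rho_y\hat g_{\ell(u_y)}$. The cost is at most
\[
2\sum_y(\sqrt{p_y}-\rho_y)^2+2\sum_yp_y\|g_y-\hat g_{\ell(u_y)}\|_\nu^2=O(k\theta^2),
\]
and the rest of the argument is the same.
\end{proof}

\section{Lower bounds}
We now show that no choice of the two stages improves the order of the exponent. We list each sample in uniformly random order, which preserves total variation distances. A two-stage law then draws a sequence of parts, followed by independent items from those parts. Each bound below is proved with slack, so adding a small multiple of $I$ makes the kernel positive definite and preserves the conclusion.

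Let $\Lambda$ and $Q$ be laws of a pair $(X,B)$. Let $Q'$ draw $X$ as under $\Lambda$, and then $B$ from $Q(\cdot\mid X)$. The distance $\tv{Q-Q'}$ equals the distance between the two marginals of $X$, so
\begin{equation}\label{eq:swap}
\tv{\Lambda-Q'}\le2\tv{\Lambda-Q}.
\end{equation}

\begin{lemma}\label{lem:cells}
Under $\Lambda$, let $X$ have law $\mu$, and let $\Lambda_x$ be the law of $B$ given $X=x$. Suppose that for every $x$,
\[
\mu\{x':\tv{\Lambda_x-\Lambda_{x'}}<\gamma\}\le1/(2K).
\]
If $Q(\cdot\mid X)$ depends only on the cell of $X$ in a partition with at most $K$ cells, then $\tv{\Lambda-Q}\ge\gamma/8$.
\end{lemma}
\begin{proof}
Draw $X\sim\mu$, and draw $X'$ from $\mu$ conditioned on the cell of $X$. Then $X'\sim\mu$ and $Q(\cdot\mid X)=Q(\cdot\mid X')$. The triangle inequality and \eqref{eq:swap} give $\E\tv{\Lambda_X-\Lambda_{X'}}\le4\tv{\Lambda-Q}$. Each cell contributes at most $1/(2K)$ to the probability that $\tv{\Lambda_X-\Lambda_{X'}}<\gamma$. So the expectation is at least $\gamma/2$.
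\end{proof}

\subsection{Dependence on the accuracy}
\begin{lemma}\label{lem:cube}
For all integers $d\ge k\ge2$, there is a $k$-DPP whose distance from every two-stage law with $M\le e^{d/8}/2$ parts is at least $10^{-3}\sqrt{k/d}$.
\end{lemma}
\begin{proof}
Put $n=\lceil k/3\rceil$ and $m=k-n$, so that $m\ge1$ and $n-1\le m/2$. Take $m$ mutually orthogonal blocks. Each block has one item for every $z\in\{\pm1\}^d$, with feature $(\lambda,z)\in\R^{1+d}$. Let $P_\infty$ be the limit of the $k$-DPP as $\lambda\to\infty$. It suffices to show that $\tv{P_\infty-Q}\ge\sqrt{k/d}/950$ for every two-stage law $Q$ as in the statement.

\emph{The limit law.} The nonzero eigenvalues of a block are $2^d\lambda^2$, once, and $2^d$, with multiplicity $d$. Hence the probability of block counts $(n_1,\dots,n_m)$ is proportional to $\prod_b\big(\lambda^2\binom d{n_b-1}+\binom d{n_b}\big)$. In the limit, the numbers $n_b-1$ are the row counts of a uniform $n$-subset of $[m]\times[d]$.

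Call a block \emph{double} if $n_b=2$, and let $J\le n$ count the double blocks. A given element of the $n$-subset shares its row with probability at most $(n-1)/m\le1/2$. So $\E J\ge n/2$, and $\E\sqrt J\ge\E J/\sqrt n\ge\sqrt n/2$.

Call the sequence of blocks of the $k$ sampled items the \emph{pattern}. Given the pattern, the blocks are independent. Two items in a block have minor $(d-\langle z,z'\rangle)(2\lambda^2+d+\langle z,z'\rangle)$. In a double block, the ordered pair therefore has the limit law
\[
\Lambda(z,z')=4^{-d}\big(1-\langle z,z'\rangle/d\big).
\]

\emph{One block.} Under $\Lambda$, the point $z$ is uniform. Suppose that $z$ and $\tilde z$ differ in at least $d/4$ coordinates. Khintchine's inequality $\E|\langle v,\xi\rangle|\ge\|v\|/\sqrt2$ for uniform signs $\xi$ \cite{Sza} gives
\[
\tv{\Lambda_z-\Lambda_{\tilde z}}=\frac1{2d}\E|\langle z-\tilde z,\xi\rangle|\ge\frac1{\sqrt{8d}} .
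\]
By Hoeffding's inequality, the remaining $\tilde z$ have measure at most $e^{-d/8}\le1/(2M)$. So $\Lambda$ satisfies the hypothesis of Lemma~\ref{lem:cells} with $K=M$ and $\gamma=1/\sqrt{8d}$.

\emph{All blocks.} Hide the first item of each double block. Reveal the pattern, the parts of the hidden items, and all other items. Under $Q$, given these data, the hidden items are independent, and one in part $i$ and block $b$ has law $q_i$ conditioned on $b$. If $q_i$ gives $b$ no mass, fix any law on the intersection of the part and the block. Let $Q'$ draw the revealed data from $P_\infty$ and the hidden items from these laws.

Given the pattern, both $P_\infty$ and $Q'$ are products over blocks. In a double block, $Q'$ makes $z$ and $z'$ independent given the part of $z$. By Lemma~\ref{lem:cells}, this factor is at distance at least $1/(8\sqrt{8d})$ from $\Lambda$. Using \eqref{eq:swap}, (F3) and $J\le d$, we obtain
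\[
2\tv{P_\infty-Q}\ge\tv{P_\infty-Q'}\ge\frac{\E\sqrt J}{48\sqrt{8d}}\ge\frac{\sqrt{k/d}}{96\sqrt{24}}\ge\frac{\sqrt{k/d}}{475}.\qedhere
\]
\end{proof}

\subsection{Dependence on the sample size}
The term $k\log k$ arises already for Gaussian features in $\R^k$. The reason is that a Gaussian determinant is sensitive to very small noise.

\begin{lemma}\label{lem:noise}
Let $H,H'$ be jointly Gaussian $r\times r$ matrices, each with i.i.d.\ standard entries. Suppose that the column pairs $(H_i,H_i')$ are independent, with $\E H_iH_i'^\top=\rho_iI$. If, for some $1\le n\le r$, we have $1-\rho_i^2\ge1/n$ for all $i\le n$, then
\[
\E\big|(\det H)^2-(\det H')^2\big|\ge r!/1000 .
\]
\end{lemma}
\begin{proof}
Let $\beta=1/(400n)$. Take independent standard Gaussian matrices $G$ and $\Xi$, of sizes $r\times r$ and $r\times n$. Realize $H_i=(G_i+\sqrt\beta\,\Xi_i)/\sqrt{1+\beta}$ for $i\le n$, and $H_i=G_i$ for $i>n$. Since $\rho_i^2(1+\beta)\le1$ for $i\le n$, every $H_i'$ can be realized as a multiple of $G_i$ plus fresh noise. Then $(G,H')$ is independent of $\Xi$.

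Let $A$ consist of the first $n$ rows $A_1,\dots,A_n$ of $G^{-1}$. We have
\[
\det H=(1+\beta)^{-n/2}\det(G)\,D,\qquad D=\det(I_n+\sqrt\beta A\Xi)=\sum_{I\subseteq[n]}\beta^{|I|/2}\det\big((A\Xi)_I\big).
\]
Fix $G$ and put $t=\beta\|A\|_F^2$. The terms of this sum are orthogonal, because they are multilinear in different sets of columns of $\Xi$. By the Cauchy--Binet formula and Hadamard's inequality, $\E\det((A\Xi)_I)^2\le|I|!\prod_{i\in I}\|A_i\|^2$. So the terms with $|I|=j$ have total second moment at most $t^j$. Consequently
\[
D=1+\sqrt t\,\zeta+D_2,\qquad\zeta\sim N(0,1),\qquad\E D_2^2\le t^2/(1-t)\quad\text{if }t<1.
\]

Suppose that $t\le1/100$. Then $\pr(|D_2|>\sqrt t/2)\le0.041$, while $\pr(1\le\zeta\le2)=\pr(-2\le\zeta\le-1)\ge0.135$. So each of the events $D\ge1+\sqrt t/2$ and $0\le D\le1-\sqrt t/2$ has probability at least $0.09$. The values of $D^2$ on these two events are at least $2\sqrt t$ apart. Hence
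\begin{equation}\label{eq:anti}
\E_\Xi|D^2-x|\ge0.18\sqrt t\qquad\text{for every }x\in\R .
\end{equation}

Now reweight the law of $G$ by the density $(\det G)^2/r!$. The number $\|A_i\|^{-2}$ is the squared distance from $G_i$ to the span of the other columns. Under the new law it is a size-biased $\chi^2_1$ variable, that is, a $\chi^2_3$ variable. Thus $\E\|A_i\|^2=1$ and $\E\|A_i\|^{-2}=3$. By Markov's inequality, with probability at least $1/2$ we have both $\sum_i\|A_i\|^2\le4n$ and $\sum_i\|A_i\|^{-2}\le12n$. By Cauchy--Schwarz, the latter implies $\|A\|_F^2\ge n/12$. On this event $1/4800\le t\le1/100$.

Finally, apply \eqref{eq:anti} conditionally on $(G,H')$, and use $(1+\beta)^{-n}\ge0.99$. The expectation in the lemma is at least $r!\cdot0.99\cdot\frac12\cdot0.18/\sqrt{4800}\ge r!/1000$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For all sufficiently large $k$, there is a $k$-DPP whose distance from every two-stage law with $M\le k^{k/5}$ parts is at least $1/20000$.
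\end{lemma}
\begin{proof}
We first treat a continuous model, with measurable partitions of $\R^k$. Let $\Lambda$ be the law of $k$ points in $\R^k$ that has density $\det(x_1,\dots,x_k)^2/k!$ with respect to independent standard Gaussians. Let the matrix $X$ hold the first $r=\lfloor k/2\rfloor$ points as columns, and let $B$ hold the others. By rotation invariance, $\sspan X$ is a uniform $r$-dimensional subspace. We repeatedly use that the span of a standard Gaussian matrix is uniform and independent of its Gram matrix.

\emph{Conditional laws.} Let $V$ and $U$ be orthonormal bases of $\sspan X$ and $(\sspan B)^\perp$. Then
\[
\det(X,B)^2=\det(X^\top X)\det(B^\top B)\det(U^\top V)^2 .
\]
Let $X'$ be another value of $X$, with basis $V'$. Let $\Gamma$ be a standard Gaussian $k\times r$ matrix. With $\sspan U$ uniform, the independence just noted gives
\[
\tv{\Lambda_X-\Lambda_{X'}}=\frac{\E|\det(U^\top V)^2-\det(U^\top V')^2|}{2\,\E\det(U^\top V)^2}=\frac{\E|\det(\Gamma^\top V)^2-\det(\Gamma^\top V')^2|}{2\,r!}.
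\]
Choose the bases so that $V^\top V'$ is diagonal, with entries $0\le\rho_1\le\dots\le\rho_r$. The matrices $\Gamma^\top V$ and $\Gamma^\top V'$ then have the joint law in Lemma~\ref{lem:noise}. So $\tv{\Lambda_X-\Lambda_{X'}}<1/2000$ forces $1-\rho_n^2<1/n$ for every $n$, and hence
\begin{equation}\label{eq:close}
\|(I-VV^\top)V'\|_F^2=\sum_n(1-\rho_n^2)\le s:=1+\log k .
\end{equation}

\emph{Few subspaces are this close.} Fix $V$. The event \eqref{eq:close} depends only on $\sspan X'$, so we may compute its probability with $X'$ standard Gaussian. It is then independent of the event $\|X'\|_{\mathrm{op}}\le4\sqrt k$. The latter has probability at least $1/2$, because $\E\|X'\|_{\mathrm{op}}\le\sqrt k+\sqrt r$ \cite{DS}. Together, the two events imply $\|(I-VV^\top)X'\|_F^2\le16sk$. The left side is a chi-square variable with $r(k-r)\ge k^2/5$ degrees of freedom. By (F4), for large $k$ the probability of \eqref{eq:close} is at most
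\[
2\,(220s/k)^{r(k-r)/2}\le\tfrac12k^{-rk/5}\le\tfrac12M^{-r}.
\]
Under a two-stage law $Q$, the law of $B$ given $X$ depends only on the $r$ parts containing the columns of $X$. Lemma~\ref{lem:cells} with $K=M^r$ gives $\tv{\Lambda-Q}\ge1/16000$.

\emph{A finite ground set.} Take an increasing sequence of finite partitions of $\R^k$ into boxes of positive measure, possibly unbounded, that generates the Borel sets. For one of these partitions, let the items be its boxes. A box with Gaussian measure $\pi$ and conditional mean $v$ has feature $\sqrt\pi\,v$.

Sample from this $k$-DPP and replace each box by a Gaussian point conditioned on that box. By multilinearity, the resulting density is proportional to the square of the conditional expectation of $\det(x_1,\dots,x_k)$ given the boxes. By $L^2$ martingale convergence, this law tends to $\Lambda$ in total variation. The same replacement maps a two-stage law to a two-stage law on $\R^k$ with the same number of parts, and it does not increase distances. A sufficiently fine partition therefore proves the lemma.
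\end{proof}

\begin{theorem}\label{thm:lower}
For all $k\ge2$ and $0<\eta\le10^{-5}$, there is a positive definite kernel such that every two-stage law within distance $\eta$ of its $k$-DPP has
\[
M\ge\exp\big(\Omega(k\log k+k/\eta^2)\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cube} with $d=\lfloor k/(2000\eta)^2\rfloor\ge k$. Its kernel requires $M^2\ge2M>e^{d/8}$, so $\log M=\Omega(k/\eta^2)$. If $k$ is below the absolute threshold of Lemma~\ref{lem:gauss}, this already proves the theorem. Otherwise that lemma gives a kernel requiring $\log M\ge\frac15k\log k$, and we take whichever of the two kernels gives the larger bound.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:size}.

\section{Conclusion}
Random cores reduce the error of coreset sampling from order $\delta+k\varepsilon$ to the optimal order $\delta+\sqrt k\,\varepsilon$, and they require no search. Because the bound holds for an average distortion, it yields accurate coresets of size independent of $N$ for every kernel. The worst-case size is $\exp(\Theta(k\log k+k/\eta^2))$, so much smaller coresets must rely on structure in the data. Lemma~\ref{lem:cluster} gives a clustering objective that certifies such structure. We leave open how quickly this objective can be approximately minimized.

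\begin{thebibliography}{99}\small
\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
\bibitem{ALV} N. Anari, Y. P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.
\bibitem{AOR} N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. COLT, 2016.
\bibitem{AV} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA, 2007.
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. 22, 2009.
\bibitem{CDV} D. Calandriello, M. Derezi\'nski and M. Valko. Sampling from a $k$-DPP without looking at all items. NeurIPS, 2020.
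\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{DCV} M. Derezi\'nski, D. Calandriello and M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. NeurIPS, 2019.
\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. Ann. Statist. 9, 1981.
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. Oper. Res. 56, 2008.
\bibitem{IMOR} P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. arXiv:1807.11648.
\bibitem{IW} P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. FOCS, 2003.
\bibitem{Kon} A. Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368.
\bibitem{KT} A. Kulesza and B. Taskar. $k$-DPPs: fixed-size determinantal point processes. ICML, 2011.
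\bibitem{KOR} E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput. 30, 2000.
\bibitem{LJS} C. Li, S. Jegelka and S. Sra. Efficient sampling for $k$-determinantal point processes. AISTATS, 2016. arXiv:1509.01618.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047.
\bibitem{MZ} A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. APPROX-RANDOM, 2008.
\bibitem{RV} L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. arXiv:cs/0608054.
\bibitem{Sch} L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. 12, 1964.
\bibitem{SW} C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS, 2018.
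\bibitem{Sza} S. J. Szarek. On the best constants in the Khinchin inequality. Studia Math. 58, 1976.
\bibitem{TBA} N. Tremblay, S. Barthelm\'e and P.-O. Amblard. Determinantal point processes for coresets. J. Mach. Learn. Res. 20, 2019.
\end{thebibliography}
\end{document}
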